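# Optimal Dynamic Regret for Every Linear Path Variational, and the Price of Not Knowing It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic regret when the learner does not know how the non-stationarity of the comparator should be measured. Every linear system with $k$ states and $m$ inputs defines a *path variational*: the least total input needed to steer its output along the comparator. Total variation and its higher order and seasonal versions are special cases. For squared error losses with adversarial labels, we determine the minimax dynamic regret of each such variational up to logarithmic factors.

We then determine the factor by which a learner who does not know the system must exceed these rates. With unlimited computation it is $\tilde\Theta(m\wedge\sqrt k)$. A parameter-free polynomial time algorithm pays $\tilde O(\sqrt k)$ for all systems at once, with no stability assumption. Under the planted clique conjecture, the exponent $1/2$ cannot be improved in polynomial time even for $m=1$, where adaptation is statistically almost free. The algorithm extends to proper learning with strongly convex losses.

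## 1 Introduction

Consider an $n$ round game, $n\ge3$, in which a learner predicts $x_t\in[-1,1]$ and an adversary then reveals $y_t\in[-1,1]$. The *dynamic regret* (Zinkevich, 2003) against $u\in\mathbb R^n$ is
$$R_n(u):=\sum_{t=1}^n (y_t-x_t)^2-(y_t-u_t)^2 .$$
Baby and Wang (2021) showed that a Strongly Adaptive learner attains the optimal rate $\tilde O(n^{1/3}C_n^{2/3}\vee1)$ whenever $\sum_t|u_t-u_{t-1}|\le C_n$, without knowing $C_n$. Here $\tilde O$ hides powers of $\log n$, and $\vee,\wedge$ denote maximum and minimum.

Their result removes the tuning parameter from Total Variation (TV) denoising, but it leaves the choice of variational in place. A seasonal pattern can have TV of order $n$ and still be easy to forecast. We ask whether a learner can also adapt to the variational, and at what cost.

A *model* of order $k\in[n]$ with $m$ inputs is a tuple $\mathcal M=(A,b_1,\dots,b_m,c)$ with $A\in\mathbb R^{k\times k}$ and $b_j,c\in\mathbb R^k$. Its path variational is
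$$TV_{\mathcal M}(u):=\min\Big\{\sum_{t=2}^n\sum_{j=1}^m|e_{t,j}|\ :\ h_1\in\mathbb R^k,\ \ h_t=Ah_{t-1}+\sum_j e_{t,j}b_j,\ \ u_t=c^\top h_t\Big\}.$$
This is the path length of Hall and Willett (2013) with a hidden state. We take models to be *observable*: if $c^\top A^ih=0$ for all $0\le i<k$, then $h=0$. This loses nothing, since factoring out such vectors $h$ preserves $TV_{\mathcal M}$ and lowers $k$.

For $C_n>0$, let $R_n^*(\mathcal M,C_n)$ be the minimax regret against $\{u:TV_{\mathcal M}(u)\le C_n\}$ when $\mathcal M$ and $C_n$ are known. A learner has *price* $\pi$ on a family of models if its worst case regret against this class is at most $\pi R_n^*(\mathcal M,C_n)$, for every $\mathcal M$ in the family and every $C_n$.

Our rates depend on the transfer functions $G_j(z):=c^\top(I-zA)^{-1}b_j$. Let $\mu$ be the uniform probability measure on the unit circle. For a probability vector $\nu$ on $[m]$, put $\Gamma_\nu:=\sum_j\nu_j|G_j|^2$. Define
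$$\Phi(\tau):=\max_\nu\int\Big(n\wedge\frac{C_n^2\,\Gamma_\nu}{\tau}\Big)d\mu,\qquad \rho=\rho(\mathcal M,C_n):=\inf\{\tau>0:\Phi(\tau)\le\tau\}.\tag{1}$$

Our contributions are as follows.

- **The rate of every model.** For $m\le n$ we show $R_n^*(\mathcal M,C_n)=\tilde\Theta(k+\rho)$ (Propositions 9 and 10).
- **The statistical price.** The best price on models of order $k$ with $m$ inputs is $\tilde\Theta(m\wedge\sqrt k)$ (Theorem 11).
- **The computational price.** One algorithm with $O(n^2)$ operations per round has regret $\tilde O(k+\sqrt k\,\rho)$ for all models, and hence price $\tilde O(\sqrt k)$ (Theorem 1). Under the planted clique conjecture, no polynomial time learner improves the exponent of $k$, even for $m=1$ (Theorem 13).

## 2 Related Work

The guarantee of Baby and Wang (2021) has been made proper and sharpened in the dimension (Baby and Wang, 2022; Zhang et al., 2025; Li et al., 2026). Y. Wang et al. (2026) and Y.-H. Wang et al. (2026) derive it from switching and interval regret. We use the former's idea of replacing the comparator by an unbiased random one, which in our setting is a form of Maurey's sampling argument. Higher order differences are treated by Baby and Wang (2020, 2023) and Y.-H. Wang et al. (2026). These results concern variationals specified in advance.

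Hall and Willett (2013) and Zhang et al. (2018) measure path length relative to a dynamical model and obtain $\sqrt n$-type rates for convex losses. Zhang et al. (2023) and Jacobsen et al. (2025) let the user supply a dictionary or a kernel. A separate literature studies online prediction of linear systems under conditions on their spectrum (Hazan et al., 2017; Marsden and Hazan, 2026; Pai and Zheng, 2026). We know of no earlier work that gives the minimax rate model by model, or the price of adapting to the model.

The closest work is statistical. Goldenshluger and Nemirovski (1997) denoise signals that satisfy an unknown differential inequality. Ostrovskii (2024) estimates solutions of an unknown recurrence of order $k$, offline and in Gaussian noise, with total squared error $\tilde O(k)$. Our Lemma 4 starts from his Christoffel function filter. He shows that exactly reproducing *causal* filters cost $k^2$ instead of $k$. We avoid this loss by allowing a polynomially small error.

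Our algorithm uses defensive forecasting (Vovk et al., 2005). Regressing on one's own past outputs is the output error idea from system identification (Ljung, 1999). Our hardness proof builds on planted clique reductions for submatrix detection (Ma and Wu, 2015). Assos et al. (2026) use a hypergraph version of the conjecture for a different tracking problem.

## 3 Performance guarantees for squared error losses

Proofs omitted from this section are in Appendix B. Write $L:=\lceil4\ln n\rceil$, $\eta:=1/100$ and $r_t:=y_t-x_t$, and set $x_t:=0$ for $t\le0$. The shift is $(Sv)_t=v_{t-1}$. Norms are Euclidean, and a subscript $I$ restricts a norm, inner product or regret to the times in $I$. All constants in $O(\cdot)$ are absolute.

A *bet* is a sequence $a_t$ that may depend on the past and on $x_t$. Its *wealth* after round $t$ is $\exp\sum_{s\le t}(a_sr_s-a_s^2/2)$. For every dyadic interval $J\subseteq[n]$, with $\ell:=|J|$, we keep two kinds of bets. Both vanish outside $J$.

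- **Fourier bets:** $a_t=\pm\sqrt{L/\ell}\,\cos(\pi jt/\ell)$ and $a_t=\pm\sqrt{L/\ell}\,\sin(\pi jt/\ell)$, for $0\le j<2\ell$.
- **One autoregressive bet:** $a_t=\eta\big(\sum_{i=1}^\ell\phi_ix_{t-i}-x_t\big)$, with its wealth averaged over $\phi\sim N(0,I_\ell/\ell)$.

Let $W_t(x,y)$ be the total wealth after round $t$ if $x_t=x$ and $y_t=y$.

> **Defensive Autoregression (DAR).** Let $D_t(x):=\ln W_t(x,1)-\ln W_t(x,-1)$.
> 1. If $D_t(1)\ge0$, predict $1$.
> 2. Otherwise, if $D_t(-1)\le0$, predict $-1$.
> 3. Otherwise, use bisection to find and predict a point $x\in[-1,1]$ with $|D_t(x)|\le1/n$.

**Theorem 1.** *DAR uses $O(n^2)$ arithmetic operations per round. For all labels, every model $\mathcal M$ of any order $k$, and every $u$ with $TV_{\mathcal M}(u)\le C_n$,*
$$R_n(u)=O\Big(\big(k+\sqrt k\,\rho(\mathcal M,C_n)\big)\log^4n\Big).$$

**Remark 2 (Adaptivity to the variational).** DAR takes no input other than $n$, so the theorem applies simultaneously to all the following variationals. The last column comes from evaluating (1), and is capped at $n$.

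| $TV_{\mathcal M}(u)$ | $G(z)$ | order of $\rho$ |
|---|---|---|
| $\sum\lvert u_t-u_{t-1}\rvert$ | $(1-z)^{-1}$ | $n^{1/3}C_n^{2/3}$ |
| $\sum\lvert((1-S)^ku)_t\rvert$, $k$ fixed | $(1-z)^{-k}$ | $n^{\frac{2k-1}{2k+1}}C_n^{\frac2{2k+1}}$ |
| $\sum\lvert u_t-u_{t-k}\rvert$ | $(1-z^k)^{-1}$ | $n^{1/3}C_n^{2/3}$ |
| $\sum\lvert u_t-au_{t-1}\rvert$, $0<a<1$ | $(1-az)^{-1}$ | $n^{1/3}C_n^{2/3}\wedge C_n(1-a)^{-1/2}$ |

Dropping the truncation at $n$ in (1) also gives the general bound
$$\rho\le C_n\max_j\|G_j\|_{L^2(\mu)}.\tag2$$

### 3.1 Proof strategy for Theorem 1

Say that $u$ has *order $K$ on an interval $I$*, where $K\ge1$, if some real polynomial $P$ with $P(0)=1$ and $\deg P\le K$ satisfies $(P(S)u)_t=0$ whenever $[t-K,t]\subseteq I$. The windows of $u$ of any fixed length inside $I$ then span a space of dimension at most $K$.

We first show that DAR has regret $\tilde O(K)$ on every interval against every sequence of order $K$. With $\delta:=u-x$,
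$$R_I(u)=2\langle r,\delta\rangle_I-\|\delta\|_I^2.\tag3$$
For a filter $\phi(z)=\sum_{i=1}^\ell\phi_iz^i$, put $\psi:=1-\phi$. On a dyadic interval $J$ we decompose
$$\langle r,\delta\rangle_J=\underbrace{\langle r,\phi(S)x-x\rangle_J}_{T_1}+\underbrace{\langle r,\phi(S)\delta\rangle_J}_{T_2}+\underbrace{\langle r,\psi(S)u\rangle_J}_{T_3}.\tag4$$
A suitable filter makes $T_3$ negligible, and the Fourier bets control $T_2$.

The term $T_1$ is the regret of a regression with $\ell$ features, which would ordinarily be of order $\ell$. Here it matters that the features are past *predictions* rather than past labels. Since $x=u-\delta$, the design matrix has rank $K$ up to a perturbation, and the negative term in (3) pays for that perturbation.

We then pass to a general model. At the frequencies where the model amplifies its inputs strongly, we add roots to the recurrence. What remains of each impulse response has small norm, and we handle it by random sampling.

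### 3.2 Regret Analysis

**Lemma 3 (bounded wealth).** *Under DAR, every bet has log-wealth at most $O(L)$ at all times. Each round takes $O(n^2)$ operations.*

For an interval $J$ of length $\ell$, let $J^\circ:=J\cup(J-\ell)$. Let $J^+$ be $J$ extended by $2\ell$ points on each side.

**Lemma 4 (causal filter).** *Suppose $u$ has order $K$ on $J^+$ and $\ell\ge2KL^2$. Then there is $\phi\in\mathbb R^\ell$ with*
$$\max_{|z|=1}|\psi(z)|\le2,\qquad \ell\|\phi\|^2\le6KL^2,\qquad\|\psi(S)u\|_J\le2n^{-2}\|u\|_{J^+}.$$

**Lemma 5 (bounding $T_1+T_2+T_3$).** *Let $J$ be dyadic with $J^+\subseteq[n]$. If $u$ has order $K$ on $J^+$ and $\|u\|_{J^+}\le3\sqrt n$, then*
$$\langle r,\delta\rangle_J\le6\eta\|\delta\|_{J^\circ}^2+O(KL^3).$$

**Lemma 6 (interval regret).** *If $u$ has order $K$ on an interval $I\subseteq[n]$, then $R_I(u)\le O(KL^4)$.*

*Proof.* We may assume $\|u\|_I\le3\sqrt n$, since otherwise the regret is negative. Take the maximal dyadic intervals $J$ with $J^+\subseteq I$. They are disjoint and cover all but at most four points of $I$.

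By maximality, $2|J|<\operatorname{dist}(J,\mathbb Z\setminus I)\le5|J|$. So there are $O(1)$ such intervals of each length and $O(L)$ in total. Every $t\in J^\circ$ satisfies $|J|<\operatorname{dist}(t,\mathbb Z\setminus I)\le7|J|$. For a given $t$ this allows three lengths and two intervals of each length, so $t$ lies in at most six sets $J^\circ$.

Sum Lemma 5 over these intervals, and use $2r_t\delta_t\le\delta_t^2/4+16$ at the uncovered points. This gives
$$2\langle r,\delta\rangle_I\le(72\eta+\tfrac14)\|\delta\|_I^2+O(KL^4).$$
Since $72\eta+\frac14<1$, the claim follows from (3). ∎

Now fix a model. Write $G_j=q_j/p$, where $p(z):=\det(I-zA)$ and $\deg q_j<k$. A *free trajectory* on an interval starting at $t_0$ is a sequence $c^\top A^{t-t_0}h$. The *impulse responses* are
$$g_{s,j}(t):=c^\top A^{t-s}b_j\ \text{ for }t\ge s,\qquad g_{s,j}(t):=0\ \text{ for }t<s.$$

**Lemma 7 (resonant set).** *For every $\tau>\rho$ there is a subset $E$ of the circle, equal up to finitely many points to a union of at most $2k$ arcs, such that*
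$$n\mu(E)\le\tau\quad\text{and}\quad C_n\sigma\le\tau,\qquad\text{where }\ \sigma^2:=\max_j\int_{E^c}|G_j|^2d\mu .$$

**Lemma 8 (absorbing the resonances).** *Let $E$ and $\sigma$ be as in Lemma 7, and let $I$ be an interval. There is a recurrence of order $K=O(k+|I|\mu(E))$ with two properties.*

1. *Every free trajectory on a sub-interval of $I$ satisfies it there.*
2. *Every $g_{s,j}$ with $s\in I$ lies within distance $2\sigma$ of its solution space $\mathcal V\subseteq\mathbb R^I$.*

**Proof of Theorem 1.** The running time is given by Lemma 3. Let $\tau:=\rho+1$ and $M:=\lceil\tau/\sqrt k\rceil$, and take $E$ from Lemma 7. Let $e$ be an input attaining $TV_{\mathcal M}(u)$.

Define the *mass* of a bin as $\sum|e_{t,j}|$ over all $j$ and all its times except the first. Scan $[n]$ from the left, and open a new bin at $t$ if including $t$ would raise the current mass above $C_n/M$. This yields at most $M$ bins $I_i$, with masses $C_i\le C_n/M$.

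Apply Lemma 8 to $I_i$ to get $K_i$ and $\mathcal V_i$. Let $a_{s,j}$ be the component of $g_{s,j}$ orthogonal to $\mathcal V_i$, so that $\|a_{s,j}\|_{I_i}\le2\sigma$. On $I_i$, the sequence $u$ is a free trajectory plus $\sum e_{s,j}g_{s,j}$, summed over the inputs counted in $C_i$. Hence
$$u=v+\sum e_{s,j}a_{s,j}\qquad\text{for some }v\in\mathcal V_i .$$
Draw $(s,j)$ with probability $|e_{s,j}|/C_i$ and put
$$U:=v+C_i\operatorname{sign}(e_{s,j})\,a_{s,j}.\tag5$$
If $C_i=0$, put $U:=u$. Then $\mathbb EU=u$ and $\mathbb E\|U-u\|_{I_i}^2\le4C_i^2\sigma^2$.

The impulse response $g_{s,j}$ is zero before $s$ and is a free trajectory from $s$ onwards. So $U$ has order $K_i$ on each of these two parts of $I_i$. By unbiasedness and Lemma 6,
$$R_{I_i}(u)=\mathbb ER_{I_i}(U)+\mathbb E\|U-u\|_{I_i}^2\le O(K_iL^4)+4C_i^2\sigma^2 .$$
Adding over the bins,
$$R_n(u)\le O\big((Mk+n\mu(E))L^4\big)+4\tau^2/M=O\big((k+\sqrt k\,\tau)L^4\big).\qquad∎$$

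The next two propositions identify the minimax rate.

**Proposition 9 (Lower bound).** *For every model and every $C_n$,*
$$R_n^*(\mathcal M,C_n)=\Omega\big(k+\rho/\sqrt{\log n}\big).$$

**Proposition 10 (Unlimited computation).** *If $m\le n$, then $R_n^*(\mathcal M,C_n)=O((k+\rho)\log n)$. Moreover, a single learner has regret $O((km+\rho)\log n)$ for all such models and all $C_n$.*

## 4 The price of adaptivity

**Theorem 11.** *DAR has price $O(\sqrt k\log^{4.5}n)$ on all models of order $k$. If $m\le n$ and $n>k^{3/2}$, the best price of any learner on models of order $k$ with $m$ inputs is $\tilde\Theta(m\wedge\sqrt k)$.*

*Proof.* For the upper bounds, divide the bounds of Theorem 1 and Proposition 10 by that of Proposition 9.

For the lower bound, let $m':=m\wedge\lfloor\sqrt k\rfloor$. Against independent random signs, any learner has expected loss at least $n$. Fix a sign sequence $y$ on which its loss is at least $n$.

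Let $A$ be the nilpotent shift $(Ah)[i]=h[i+1]$, and let $c$ be the first basis vector. Let $b_1,\dots,b_{m'}$ be consecutive blocks of $k$ labels, starting at time 2, and let the other $b_j$ be zero. One unit impulse per block produces a comparator that matches $km'$ labels and vanishes elsewhere. So the learner's regret at budget $C_n=m'$ is at least $km'$.

On the other hand, (2) gives $\rho\le m'\sqrt k\le k$. By Proposition 10, $R_n^*(\mathcal M,C_n)=O(k\log n)$. ∎

The price of DAR does not depend on $m$. Every norm on $\mathbb R^k$ is within a factor 2 of a polytope norm, and $\rho(\mathcal M,2C_n)\le2\rho(\mathcal M,C_n)$. The same price therefore holds for $\sum_t\|h_t-Ah_{t-1}\|$ in any norm.

For single-input models, Theorem 11 says that adaptation costs only logarithmic factors. We now show that efficient learners must still pay $\sqrt k$, under the following standard assumption.

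**Planted clique conjecture.** Consider a uniformly random graph on $2N$ vertices, with or without a clique planted on $\lceil N^{1/4}\rceil$ random vertices. No randomized polynomial time test distinguishes the two cases with error probabilities summing to at most $1/2$ for all large $N$.

The reduction hides one chord of $\kappa_2$ frequencies at $\kappa_1$ unknown times. A learner who knows the model knows the chord, and only has to detect when it is played. Write $\operatorname{Gain}(v):=\|y\|^2-\|y-v\|^2$, so that $R_n(u)=\operatorname{Gain}(u)-\operatorname{Gain}(x)$.

**Lemma 12 (embedding a biclique).** *Let $n=N_1N_2$. There is a randomized polynomial time map from $Z\in\{\pm1\}^{N_1\times N_2}$ to labels $y\in[-1,1]^n$ with the following properties.*

*(a) If $Z$ is uniform, every learner satisfies $\Pr[\operatorname{Gain}(x)\ge10]\le e^{-5}+o(1)$.*

*(b) Suppose $Z$ is uniform apart from a fixed $\kappa_1\times\kappa_2$ submatrix of ones, where $\kappa_2\le\sqrt{N_2}$ and $\kappa_1\kappa_2\to\infty$. Then there is a single-input model of order at most $2\kappa_2$ with $\rho(\mathcal M,\kappa_1)\le\kappa_1\sqrt{2\kappa_2}$. There is also a $u$ with $TV_{\mathcal M}(u)\le\kappa_1$ such that, with probability $1-o(1)$,*
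$$\operatorname{Gain}(u)\ge\frac{\kappa_1\kappa_2}{48\ln^2n}-o(1).$$

The proof is in Appendix C.

**Theorem 13.** *Assume the planted clique conjecture, and fix $\beta\in(0,1/2)$. No polynomial time learner guarantees*
$$R_n(u)\le k^{1/2-\beta}\,n^{o(1)}\,R_n^*(\mathcal M,C_n)$$
*for all single-input models, all $C_n$, and all $u$ with $TV_{\mathcal M}(u)\le C_n$. This includes randomized learners that meet the bound with probability $2/3$ on each label sequence.*

*Proof.* Let $Z$ be the signed adjacency matrix between the two halves of the graph, so that $n=N^2$. Run the learner on the labels of Lemma 12, and report a clique if $\operatorname{Gain}(x)\ge10$. Without a clique, this errs with probability at most $e^{-5}+o(1)$.

A planted clique of size $\kappa=\Theta(n^{1/8})$ splits into parts of sizes $\kappa_1,\kappa_2\in[\kappa/3,\kappa]$ with probability $1-o(1)$. By Proposition 10, the model in Lemma 12(b) has $R_n^*(\mathcal M,\kappa_1)=\tilde O(\kappa^{3/2})$. So with probability at least $2/3-o(1)$,
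$$\operatorname{Gain}(x)\ge\Omega(\kappa^2/\log^2n)-\kappa^{2-\beta}n^{o(1)}\longrightarrow\infty .$$
The error probabilities sum to at most $e^{-5}+1/3+o(1)<1/2$, contradicting the conjecture. ∎

**Remark 14 (From $n^{1/3}$ back to $\sqrt n$).** Take $\kappa_2=\kappa_1^2$ and $N_i=\lceil\kappa_i^{2+\epsilon}\rceil$ in Lemma 12. Detection in this regime is hard under the bipartite planted clique conjecture of Brennan and Bresler (2020). Under that conjecture, the same proof shows that every polynomial time learner has regret at least $n^{1/2-\epsilon}$, for infinitely many $n$, on some single-input class whose minimax regret is $O(n^{1/3})$. The inefficient learner of Proposition 10 attains $O(n^{1/3})$ on these classes without knowing the model.

## 5 Performance guarantees for strongly convex losses

Let $\mathcal W\subseteq[-B,B]^d$ be closed and convex. Let the losses $f_t$ be $H$ strongly convex on $\mathcal W$, with gradients of norm at most $\Lambda$. Put $Y:=B+\Lambda/H$.

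**Corollary 15.** *There is a proper learner that uses one projection and $O(dn^2)$ further operations per round and has the following guarantee. For any $u_1,\dots,u_n\in\mathcal W$ whose $i$-th coordinate satisfies $TV_{\mathcal M_i}(u[i])\le C_i$, with arbitrary models $\mathcal M_i$ of orders $k_i$,*
$$\sum_{t=1}^nf_t(x_t)-f_t(u_t)=O\Big(HY^2\log^4n\,\sum_{i=1}^d\big(k_i+\sqrt{k_i}\,\rho(\mathcal M_i,C_i/Y)\big)\Big).$$

*Proof.* We use the gradient correction of Cutkosky (2020). Run one copy of DAR per coordinate, rescaled to $[-Y,Y]$, and let $\tilde x_t$ be their joint output. Play its projection $x_t$ onto $\mathcal W$.

Let $w:=\tilde x_t-x_t$ and $g:=\nabla f_t(x_t)$. If $\langle g,w\rangle<0$, put $\tilde g:=g-\langle g,w\rangle w/\|w\|^2$. Otherwise put $\tilde g:=g$. Feed back the label $y_t:=x_t-\tilde g/H$, which lies in $[-Y,Y]^d$.

Since $\langle w,x_t-u_t\rangle\ge0$, strong convexity gives
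$$f_t(x_t)-f_t(u_t)\le\langle\tilde g,x_t-u_t\rangle-\tfrac H2\|x_t-u_t\|^2=\tfrac H2\big(\|y_t-x_t\|^2-\|y_t-u_t\|^2\big).$$
Since $\langle\tilde g,w\rangle\ge0$, we also have $\|y_t-x_t\|\le\|y_t-\tilde x_t\|$. Now apply Theorem 1 to each coordinate. ∎

## 6 Conclusion and further discussions

We found the minimax dynamic regret of linear path variationals and the price of adapting to them. Adapting to the budget $C_n$ costs only logarithmic factors. Adapting to the variational costs $m\wedge\sqrt k$ statistically, and $\sqrt k$ in polynomial time if planted clique is hard.

Our bounds are tight only up to logarithmic factors, and we do not claim that the dependence on $d$ in Corollary 15 is optimal. The proof of Lemma 6 needs curvature in every round, so it does not cover general exp-concave losses. Whether those losses admit an efficient algorithm with a similar price is open.

## A Preliminaries

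We use four classical facts.

**(F1) Fejér–Riesz.** A strictly positive even trigonometric polynomial of degree less than $w$ equals $|Q|^2$ on the circle. Here $Q$ is a real polynomial of degree less than $w$, with $Q(0)>0$ and no zeros in the closed unit disc. In particular, $\ln Q(0)=\int\ln|Q|\,d\mu$.

**(F2) Bernstein–Zygmund.** A polynomial $g$ of degree at most $\ell$ satisfies $\int|g'|\,d\mu\le\ell\int|g|\,d\mu$.

**(F3) Warren's bound** (see Goldberg and Jerrum, 1995). Any $s$ real polynomials of degree at most $\Delta$ in $D$ variables realize at most $(8e\Delta s)^D$ sign patterns in $\{-,0,+\}^s$.

**(F4) Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Chapter 3). For squared loss on $[-1,1]$, exponential weights with rate $1/8$ has regret at most $8\ln(1/\pi_i)$ against an expert with prior weight $\pi_i$.

## B Proofs for Section 3

**Proof of Lemma 3.** Apply Hoeffding's lemma to a $\pm1$ variable with mean $x$, for each bet. Summing gives
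$$\tfrac{1+x}2W_t(x,1)+\tfrac{1-x}2W_t(x,-1)\le W_{t-1}.$$
Since $W_t(x,y)$ is convex in $y$, it is largest at $y=\pm1$. In Steps 1 and 2, that maximum equals the left side above. In Step 3, the two values are within a factor $e^{1/n}$ of each other. Thus $W_t\le e^{1/n}W_{t-1}$, and $W_t\le eW_0=O(n\log n)$ throughout.

For an autoregressive bet, the wealth-weighted law of $\phi$ is Gaussian with precision at least $\ell I_\ell$ and mean of norm $O(\sqrt\ell)$. A rank one update maintains it in $O(\ell^2)$ operations. Under this law $a_t\sim N(\alpha,s^2)$, where $s$ does not depend on $x$, and $\alpha=O(n)$ is affine in $x$ with slope $-\eta$. The wealth is multiplied by
$$(1+s^2)^{-1/2}\exp\Big(\frac{r_t^2}2-\frac{(r_t-\alpha)^2}{2(1+s^2)}\Big).$$
Hence $D_t$ is $O(n)$-Lipschitz, and $O(\log n)$ bisection steps suffice. At most one interval of each dyadic length is active, so a round costs $O(n^2)$. ∎

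**Proof of Lemma 4.** Let $w:=\lfloor\ell/L\rfloor$, so that $w\ge\ell/(2L)\ge KL$. Let $\Pi$ be the orthogonal projector of $\mathbb R^w$ onto the span of the length $w$ windows of $u$ in $J^+$. Following Ostrovskii (2024), put
$$F(z):=\frac1w\sum_{i,j=1}^w\Pi_{ij}z^{i-j}.$$
On the circle, $F$ is even and $0\le F\le1$. Also $\int F\,d\mu=\operatorname{tr}\Pi/w\le K/w$. Since $\Pi$ fixes every window, $(F(S)u)_t=u_t$ whenever $[t-w,t+w]\subseteq J^+$.

By (F1), write $1-\frac34F=|Q|^2$. Concavity gives $\ln(1-\frac34F)\ge-F\ln4$, so $Q(0)\ge2^{-K/w}$. Define
$$\psi:=(Q/Q(0))^L .$$
Then $\psi(0)=1$, $\deg\psi\le\ell$, and $|\psi|\le2^{KL/w}\le2$ on the circle. By Parseval,
$$\|\phi\|^2=\int|\psi|^2d\mu-1\le4^{KL/w}-1\le3KL/w\le6KL^2/\ell .$$

Let $\tilde u$ equal $u$ on $J^+$ and zero elsewhere. Since $Lw\le\ell$, we have $F(S)^L\tilde u=u$ on $J^\circ$. So $\psi(S)u=(\psi F^L)(S)\tilde u$ on $J$. Finally, $F^2(1-\frac34F)\le\frac13$ gives $|\psi F^L|\le2\cdot3^{-L/2}\le2n^{-2}$, which proves the last bound. ∎

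**Proof of Lemma 5.** Put $\Delta:=\|\delta\|_{J^\circ}$. If $\ell<2KL^2$, then $\langle r,\delta\rangle_J\le2\sqrt\ell\,\Delta\le\eta\Delta^2+\ell/\eta$, and we are done. Otherwise, use the filter of Lemma 4 in (4). It satisfies $\|\psi(S)u\|_J\le6n^{-3/2}$, so $T_3=O(1)$.

*Bounding $T_2$.* Each Fourier bet has $\sum_ta_t^2\le L$. Lemma 3 therefore gives
$$\Big|\sum_{t\in J}r_te^{\mathrm i\pi jt/\ell}\Big|=O(\sqrt{\ell L})\qquad(0\le j<2\ell).$$
Write $T_2=\sum_s\delta_s\zeta_s$, where $\zeta_s:=\sum_i\phi_ir_{s+i}\mathbf 1\{s+i\in J\}$. This sequence is supported on $J^\circ$, which has length $2\ell$. Parseval on $\mathbb Z_{2\ell}$ gives $\|\zeta\|^2=O(\ell L\|\phi\|^2)=O(KL^3)$. Hence
$$T_2\le\eta\Delta^2+O(KL^3).$$

*Bounding $T_1$.* Let $X:=(x_{t-i})_{t\in J,\,i\in[\ell]}$. By Gaussian integration, the final log-wealth of the autoregressive bet on $J$ equals
$$\max_{\theta\in\mathbb R^\ell}\Big\{\eta\langle r,X\theta-x\rangle_J-\frac{\eta^2}2\|X\theta-x\|_J^2-\frac\ell2\|\theta\|^2\Big\}-\frac12\ln\det\Big(I+\frac{\eta^2}\ell X^\top X\Big).$$
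Take $\theta=\phi$ and use Lemma 3. This yields
$$T_1\le\frac\eta2\|\psi(S)x\|_J^2+\frac1{2\eta}\ln\det\Big(I+\frac{\eta^2}\ell X^\top X\Big)+O(KL^2).$$
Since $x=u-\delta$ and $|\psi|\le2$, we have $\|\psi(S)x\|_J^2\le8\Delta^2+O(1)$.

Next, $X=(u_{t-i})-(\delta_{t-i})$. The first matrix has rank at most $K$, and the second has squared Frobenius norm at most $\ell\Delta^2$. So the squared singular values of $X$ beyond the $K$-th sum to at most $\ell\Delta^2$. Each of the others is at most $\ell^2$. The log-determinant is therefore at most $K\ln(1+\ell)+\eta^2\Delta^2$.

It follows that $T_1\le4.5\,\eta\Delta^2+O(KL^2)$. Adding the three bounds proves the lemma. ∎

**Proof of Lemma 7.** Since $\Phi$ is non-increasing, $\Phi(\tau)\le\tau$. Let $\nu$ attain the maximum in $\Phi(\tau)$, which is possible by dominated convergence and compactness. Put
$$V:=C_n^2\Gamma_\nu/\tau,\qquad V_j:=C_n^2|G_j|^2/\tau,\qquad E:=\{V\ge n\}.$$
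Then $n\mu(E)\le\Phi(\tau)\le\tau$.

Away from the zeros of $p$, the set $E$ is where $C_n^2\sum_j\nu_j|q_j|^2-n\tau|p|^2\ge0$. This trigonometric polynomial has degree at most $k$, so it vanishes identically or has at most $2k$ zeros. This gives the claim about arcs.

For $\epsilon\in(0,1)$, we have pointwise
$$n\wedge\big((1-\epsilon)V+\epsilon V_j\big)\ge(1-\epsilon)(n\wedge V)+\mathbf 1_{E^c}\cdot\big((n-V)\wedge\epsilon V_j\big).$$
By maximality of $\nu$, the left side integrates to at most $\Phi(\tau)$. Hence
$$\int_{E^c}\Big(\frac{n-V}\epsilon\wedge V_j\Big)d\mu\le\Phi(\tau)\le\tau .$$
Let $\epsilon\downarrow0$. Monotone convergence gives $\int_{E^c}V_j\,d\mu\le\tau$ for every $j$, which says that $C_n^2\sigma^2\le\tau^2$. ∎

**Proof of Lemma 8.** Relabel $I$ as $\{0,\dots,\ell-1\}$. Cut $E$ into at most $4\pi\ell\mu(E)+2k$ arcs of length at most $1/(2\ell)$, and choose a point $\zeta$ in each. Put
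$$Z(z):=\prod_\zeta(1-\zeta z)(1-\bar\zeta z),\qquad P:=pZ,\qquad K:=k+\deg Z.$$
By the Cayley–Hamilton theorem, free trajectories satisfy the recurrence $p$ of order $k$. They therefore satisfy the recurrence $P$ of order $K$, which proves the first property.

If $K\ge\ell$, then $\mathcal V=\mathbb R^I$ and the second property is trivial. Otherwise, identify $v\in\mathbb R^I$ with $\sum_tv_tz^t$. The linear functionals that vanish on $\mathcal V$ are spanned by $v\mapsto(P(S)v)_t$ for $K\le t<\ell$. Each of them therefore takes the coefficient of $z^{\ell-1}$ in $fv$, where $f=Pw$ for a polynomial $w$ of degree at most $\ell-1-K$. The norm of this functional is $\|f\|_{L^2(\mu)}$.

The generating series of $g_{s,j}$ is $z^sG_j$. So the value of the functional at $g_{s,j}$ is a coefficient of
$$g:=G_jf=q_jZw .$$
This is a polynomial of degree less than $\ell$, and it has a zero in each small arc. On such an arc, $|g|$ is at most the integral of $|g'|$ along the arc. By (F2),
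$$\int_E|g|\,d\mu\le\frac1{2\ell}\int|g'|\,d\mu\le\frac12\int|g|\,d\mu .$$
Every coefficient of $g$ is thus bounded in absolute value by
$$\int|g|\,d\mu\le2\int_{E^c}|G_j||f|\,d\mu\le2\sigma\|f\|_{L^2(\mu)} .$$
Taking the supremum over functionals of unit norm gives $\operatorname{dist}(g_{s,j},\mathcal V)\le2\sigma$. ∎

**Proof of Proposition 9.** Let the labels be independent random signs. Any learner has expected loss at least $n=\|y\|^2$, so
$$R_n^*\ge\mathbb E\sup_{TV_{\mathcal M}(u)\le C_n}\big(2\langle y,u\rangle-\|u\|^2\big).$$
By observability, the free trajectories form a space of dimension $k$. Projecting $y$ onto it gives $R_n^*\ge k$.

Fix $\nu$ and $\gamma>0$, and put $\mu_\gamma:=\mu\{\Gamma_\nu>\gamma^2\}$. Let $\Omega$ be the set of $n$-th roots of unity with $p(z)\ne0$ and $\Gamma_\nu(z)>\gamma^2$. It is closed under conjugation. Counting arcs as in Lemma 7, and removing the zeros of $p$, gives $|\Omega|\ge n\mu_\gamma-3k$.

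Consider a real sequence $u_t=\sum_{z\in\Omega}\hat u(z)z^{-t}$. Define real sequences $\xi_j$ and $h$, expanded in the same way, by
$$\hat\xi_j:=\overline{G_j}\,\hat u/\Gamma_\nu,\qquad\hat h(z):=(I-zA)^{-1}\sum_j\nu_j\hat\xi_j(z)b_j .$$
Then $h_t-Ah_{t-1}=\sum_j\nu_j\xi_{j,t}b_j$ and $c^\top h_t=u_t$. By Cauchy–Schwarz and Parseval,
$$TV_{\mathcal M}(u)\le\sqrt n\Big(\sum_j\nu_j\|\xi_j\|^2\Big)^{1/2}\le\sqrt n\,\|u\|/\gamma .$$

Let $\Pi$ be the orthogonal projector onto these sequences. The comparator $u=\theta\,\Pi y$ is feasible for $\theta:=1\wedge C_n\gamma/(\sqrt n\|\Pi y\|)$, and it satisfies
$$2\langle y,u\rangle-\|u\|^2\ge\|\Pi y\|^2\wedge\frac{C_n\gamma\|\Pi y\|}{\sqrt n}.$$
The variable $\|\Pi y\|^2$ has mean $|\Omega|$ and variance at most $2|\Omega|$. By the Paley–Zygmund inequality, it is at least $|\Omega|/2$ with probability at least $1/12$. If $n\mu_\gamma\ge6k$, we conclude that
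$$R:=48R_n^*\ \ge\ n\mu_\gamma\wedge C_n\gamma\sqrt{\mu_\gamma}.$$
If $n\mu_\gamma<6k$, the same inequality follows from $R_n^*\ge k$.

Thus $\mu_\gamma\le R/n+R^2/(C_n\gamma)^2$ for all $\gamma$ and $\nu$. Integrating over levels,
$$\Phi(\tau)=\max_\nu\int_0^n\mu\{C_n^2\Gamma_\nu>s\tau\}\,ds\le1+R+\frac{R^2\ln n}\tau .$$
The right side is at most $\tau$ when $\tau=3R\sqrt{\ln n}$. Hence $\rho\le144\sqrt{\ln n}\,R_n^*$. ∎

**Proof of Proposition 10.** Let $\tau:=\rho+1$ and $M:=\lceil\tau\rceil$. Apply Lemmas 7 and 8 with the single bin $[n]$, so that $K=O(k+\tau)$. Let $U$ be the average of $M$ independent copies of (5). Then $\mathbb EU=u$ and $\mathbb E\|U-u\|^2\le4C_n^2\sigma^2/M\le4\tau$. So $R_n(u)\le\mathbb ER_n(U)+4\tau$.

It therefore suffices to compete with all sequences of the form
$$U=v+\sum_{i=1}^M\theta_i\,g_{s_i,j_i},\qquad v\text{ of order }K\text{ on }[n].$$
Clip such a sequence to $[-1,1]$ and round it down to multiples of $1/n$. This raises its total loss by at most 4. We count the possible results.

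There are at most $n^{2M}$ choices of the indices $(s_i,j_i)$. Once they are fixed, each $U_t$ is a polynomial of degree at most $n+1$ in the following variables:

- the recurrence coefficients and initial values of $v$, and the weights $\theta_i$, which number at most $2K+M$;
- the coefficients of $p,q_1,\dots,q_m$ other than $p(0)=1$, which number $k(m+1)$.

The rounded sequence is determined by the signs of the $O(n^2)$ polynomials $U_t-i/n$ with $|i|\le n$. By (F3), there are $n^{O(K+M)}$ rounded sequences for a known model, and $n^{O(K+M+km)}$ over all models of order $k$ with $m$ inputs.

For a known model, apply (F4) with the uniform prior. Otherwise, choose the tuple $(k,m,K,M)$ uniformly among its $O(n^4)$ possible values, and then choose a rounded sequence uniformly. This gives the two bounds. ∎

## C Proofs for Section 4

**Proof of Lemma 12.** The Hartley functions
$$\chi_j(t):=N_2^{-1/2}\big(\cos(2\pi jt/N_2)+\sin(2\pi jt/N_2)\big),\qquad j\in[N_2],$$
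form an orthonormal basis on any $N_2$ consecutive integers. Split $[n]$ into blocks starting at the times $t_i:=(i-1)N_2+1$. Draw independent standard Gaussians $\xi_{ij}$. For $t$ in block $i$, put
$$Y_t:=\sum_jZ_{ij}|\xi_{ij}|\,\chi_j(t),$$
and let $y_t$ be $Y_t/\ln n$ clipped to $[-1,1]$.

*Part (a).* The variables $Z_{ij}|\xi_{ij}|$ are independent standard Gaussians, and hence so are the $Y_t$. The labels are therefore independent and symmetric. Since $\cosh(x)e^{-x^2/2}\le1$, the process $\exp\sum_{s\le t}(x_sy_s-x_s^2/2)$ is a supermartingale. Its final value is $\exp(\operatorname{Gain}(x)/2)$, so Markov's inequality gives the claim.

*Part (b).* Let $\mathcal R\times\mathcal T$ be the planted submatrix. Put $w:=\sum_{j\in\mathcal T}\chi_j$ and $\lambda:=e^{-1/N_2}$. The sequence $w$ has period $N_2$ and squared norm $\kappa_2$ on each block. It also satisfies $|w_t|\le\sqrt2$, because $\kappa_2\le\sqrt{N_2}$.

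We have $\mathbb EY_t=\sqrt{2/\pi}\,w_t$ on the blocks in $\mathcal R$, and $\mathbb EY_t=0$ elsewhere. Each $Y_t-\mathbb EY_t$ is $O(1)$-subgaussian, since $\sum_j\chi_j(t)^2=1$. So no label is clipped, with probability $1-o(1)$.

Let $A$ be $\lambda$ times the direct sum of the plane rotations through the angles $2\pi j/N_2$, $j\in\mathcal T$. Choose $b$ and $c$ so that $c^\top A^sb=\lambda^sw_{s+1}$ for $s\ge0$, and pass to the observable quotient. The resulting model has order at most $2\kappa_2$, and
$$\|G\|_{L^2(\mu)}^2=\sum_{s\ge0}\lambda^{2s}w_{s+1}^2\le\frac{\kappa_2}{1-e^{-2}}\le2\kappa_2 .$$
The bound on $\rho$ follows from (2).

Apply an impulse of size $\theta:=1/(12\ln n)$ at each time $t_i$ with $i\in\mathcal R$, using the initial state if $t_i=1$. The output satisfies $TV_{\mathcal M}(u)\le\kappa_1$ and equals
$$u_t=\theta\,w_t\sum_{i\in\mathcal R,\ t_i\le t}\lambda^{t-t_i}.$$
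Group the contributions by the number $l$ of blocks elapsed since their impulse. Within each group the supports are disjoint, so
$$\|u\|\le\theta\sqrt{\kappa_1\kappa_2}\,\sum_{l\ge0}e^{-l}\le\theta\sqrt{3\kappa_1\kappa_2}.$$

On the planted blocks, the sum in the formula for $u_t$ is at least $1/e$. Hence
$$\mathbb E\langle Y,u\rangle\ge\sqrt{2/\pi}\,e^{-1}\theta\kappa_1\kappa_2\ge0.29\,\theta\kappa_1\kappa_2 .$$
The variance of $\langle Y,u\rangle$ is at most $\|u\|^2$. By Chebyshev's inequality, $\langle Y,u\rangle\ge\theta\kappa_1\kappa_2/4$ with probability $1-o(1)$. When this holds and no label is clipped,
$$\operatorname{Gain}(u)=\frac{2\langle Y,u\rangle}{\ln n}-\|u\|^2\ge\kappa_1\kappa_2\Big(\frac\theta{2\ln n}-3\theta^2\Big)=\frac{\kappa_1\kappa_2}{48\ln^2n}.$$

*Finite precision.* Round each label to the nearest multiple of $n^{-2}$. This preserves independence and symmetry in part (a). There each $Y_t$ has a bounded density, so $O(\log n)$-bit arithmetic reproduces the rounded labels with probability $1-o(1)$. In part (b), errors of size $O(n^{-2})$ in the labels change $\operatorname{Gain}(u)$ by $o(1)$. ∎
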